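# How many splits does a targeted prediction need? The sharp exponent for black-box intervals under a correct linear model with symmetric errors

Claude

*Autonomous unpublished manuscript*

Xie and Zheng (2020) explain why the Jackknife-plus survives a wrong learning model when the data are IID. They also report, from simulations, that a correct model keeps it valid for a targeted individual. This note determines how far that second finding can be turned into a guarantee.

We assume a correct linear model with a fixed design, IID symmetric errors and an equivariant estimator. We consider procedures that treat the estimator as a black box, refit it $B$ times on subsets holding at least a fraction $\pi$ of the data, and report a bounded interval. There are three findings.

- Up to a logarithmic factor, every such procedure has worst-case error probability at least $B^{-\kappa(\pi)}$, where
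$$
\kappa(\pi)=\begin{cases}\dfrac{1-\pi}{\pi}, & \pi\ge 1/2,\\[3mm] \dfrac{\log 2}{\log\{1/(1-\pi)\}}, & \pi\le 1/2.\end{cases}
$$
- For fixed $\pi$ and large samples, the convex hull of $B$ split conformal intervals attains this rate up to logarithmic factors. It also remains valid for IID data under any wrong model.
- No such procedure based on the $n$ leave-one-out fits can guarantee coverage above $1/2+o(1)$. The worst-case coverage of the Jackknife-plus itself tends to zero, even for least squares with normal errors.

For example, in large samples a level-$(1-\alpha)$ guarantee from 80/20 splits costs $\alpha^{-4+o(1)}$ fits as $\alpha\to0$.

## 1 Introduction

Xie and Zheng (2020) describe two routes to a valid prediction. The first is the IID assumption. Under it, the bias of a wrong model is offset by a shift in the residuals, which they call *homeostasis*, and their Proposition 1 guarantees coverage $1-2\alpha$. The second is a correct model, which they recommend when the new individual is not a random draw from the training population. The evidence for the second route is numerical. We ask whether it has a guarantee too, valid at every individual and free of any knowledge of the error distribution beyond symmetry.

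Existing conformal theory does not answer this question. The Jackknife-plus bound of Barber et al. (2021a) and its recent refinements (Gasparin, 2026) require exchangeability. Weighted versions require a likelihood ratio between the testing and training covariates (Tibshirani et al., 2019; Prinster et al., 2022). Without a model, useful coverage at a given individual is generally impossible (Vovk, 2012; Barber et al., 2021b). Finite-sample methods for fixed designs do exist (Csáji et al., 2015; Guan, 2023), but they work directly with the design matrix of the model. A conformal procedure uses only the fitted values.

The closest statistical results concern confidence intervals from subsample estimates. Hartigan (1969) showed that, under continuous symmetric errors, the means of $B$ random half-samples bracket the center with error probability about $2/(B+1)$. The HulC of Kuchibhotla et al. (2024) takes the convex hull of median-unbiased estimates from about $\log_2(2/\alpha)$ disjoint batches, so its training fraction shrinks with $\alpha$. We borrow Hartigan's sign flips and the HulC's convex hull. To our knowledge, neither the exponent for a general training fraction nor a lower bound over all ways of choosing and combining the fits was known. Our black-box formulation is in the spirit of Kim and Barber (2023).

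The closest mathematical result is that of Mossel et al. (2006). They bound the chance that many players agree on a fair bit when each sees a randomly *flipped* copy of one string. They use majority votes in one direction and reverse hypercontractivity in the other. Our fits see copies with *deleted* entries, and for $\pi\ge1/2$ we adapt both of their ideas. For $\pi<1/2$, majority is no longer the worst case. There we prove a forward hypercontractive inequality and apply it in the manner of Ahlswede and Gács (1976).

Section 2 states the lower bound and the matching procedure. Section 3 returns to the two kinds of model studied by Xie and Zheng, and Section 4 concludes. Proofs are in the Supplementary.

## 2 Targeted prediction, data splits and learning models

We observe $(\mathbf x_i,y_i)$, $i=1,\dots,n$, and wish to predict $y_{new}$ at a given $\mathbf x_{new}$. For $S\subseteq\{1,\dots,n\}$, let $\hat\mu_S$ be the regression function that the learner fits to the observations in $S$. For $0<\pi<1$, put
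$$
\gamma=\frac{1-\pi}{\pi},\qquad c=\log_2\frac1{1-\pi}.
$$
The function $(1-\pi)c-\pi$ is strictly concave and vanishes at $0$ and $1/2$. Hence $\kappa(\pi)=\min\{\gamma,1/c\}$.

### 2.1 Black-box procedures and a correct learning model

A **$(B,\pi)$-procedure** sees the data and $\mathbf x_{new}$, requests $B$ fits $\hat\mu_{S_1},\dots,\hat\mu_{S_B}$ with $|S_b|\ge\pi n$, and reports a bounded interval $C$. It may randomize, choose each set after seeing the data and the earlier fits, and combine the fits in any way. It has no other access to the model or the learner. In particular, it cannot refit on altered responses.

When their intervals are finite, the Jackknife-plus is an $(n,1-1/n)$-procedure and CV+ with $K$ equal folds is a $(K,1-1/K)$-procedure.

We use the following notion of a correct model.

**Condition C.**

1. The covariates are fixed, and $y_i=\mathbf z(\mathbf x_i)^T\beta+\epsilon_i$ for $i=1,\dots,n,new$. Here $\mathbf z$ is a feature map, and the errors are IID and symmetric about zero.
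2. The learner returns $\hat\mu_S(\cdot)=\mathbf z(\cdot)^T\hat\beta_S(y_S)$. Whenever $|S|\ge\pi n$, the estimator is equivariant: for all vectors $b$ and $e$,
$$
\hat\beta_S(\mathbf Z_Sb+e)=b+\hat\beta_S(e),\qquad \hat\beta_S(-e)=-\hat\beta_S(e).
$$
Here $\mathbf Z_S$ has rows $\mathbf z(\mathbf x_i)^T$, $i\in S$.

The second part requires each such $\mathbf Z_S$ to have full column rank. Given that, it holds for least squares and for any unique minimizer of an even function of the residual vector. No moments are assumed, and $\mathbf x_{new}$ is unrestricted. The feature map is inside the black box.

We study the minimax error probability
$$
R_n(B,\pi)=\inf\ \sup\ \mathbb P(y_{new}\notin C).
$$
The infimum is over $(B,\pi)$-procedures. The supremum is over all designs, targets, models and learners satisfying Condition C.

### 2.2 A lower bound for every procedure

Let $\Phi$ be the standard normal distribution function, and define
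$$
\ell_1=\sup_{t\ge0}\ \Phi(-t)\big\{1-B\,\Phi(-t/\sqrt\gamma)\big\},\qquad \ell_2=\tfrac14(2B)^{-1/c}.
$$

**Proposition 1.** *For all $B\ge1$, $0<\pi<1$ and $n>1/\pi$,*
$$
R_n(B,\pi)\ge\max\{\ell_1,\ell_2\}.
$$

The reason is that overlapping fits may all err in the same direction. The proof builds a learner whose fits then coincide exactly, so that they carry no information about the size of their common error.

For ten equal folds, $B=10$ and $\gamma=1/9$, and the choice $t=0.75$ gives $\ell_1>0.19$. For the leave-one-out fits, $B=n$ and $\gamma=1/(n-1)$, and the choice $t=2\sqrt{\gamma\log n}$ gives $\ell_1\ge1/2-o(1)$. No finite widening of the interval removes these errors.

### 2.3 Attaining the bound by repeated random splits

Let $s=\lceil\pi n\rceil$ and $m=n-s$, and fix an integer $k$ with $1\le k<m/4$. Draw $S_1,\dots,S_B$ independently and uniformly from the subsets of size $s$. For each split, compute
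$$
Y_{b,i}=\hat\mu_{S_b}(\mathbf x_{new})+y_i-\hat\mu_{S_b}(\mathbf x_i),\qquad i\notin S_b .
$$
These are the values whose quantiles form the interval of Xie and Zheng, with a random split in place of a single deletion. Let $L_b$ and $U_b$ be the $k$th smallest and $k$th largest of them. We report
$$
C=\Big[\min_bL_b,\ \max_bU_b\Big]. \tag{1}
$$

**Proposition 2.** *The interval (1) has the following two properties.*

*(a) If the training and testing pairs are IID, then $\mathbb P(y_{new}\notin C)\le 2k/(m+1)$ for any learner.*

*(b) Under Condition C, for every $\pi'\in(\pi,1)$,*
$$
\mathbb P(y_{new}\notin C)\le 2r(B,\pi')+\frac{8k}{m}+2B\Big\{e^{-k/4}+e^{-2n(\pi'-\pi)^2}\Big\}, \tag{2}
$$
*where*
$$
r(B,\pi')=\begin{cases}(2/B)^{\kappa(\pi')},&\pi'\ge1/2,\\ K(\log3B)^K\,B^{-\kappa(\pi')},&\pi'<1/2.\end{cases}
$$
*The constant $K$ depends only on $\pi'$ and is bounded on compact subsets of $(0,1/2)$.*

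One interval therefore serves both routes to validity. Take $k\approx\alpha m/32$, and take $B$ large enough that $2r\le\alpha/2$. For all large $n$, the coverage is then at least $1-\alpha$ if either the IID assumption or Condition C holds. The user need not know which.

### 2.4 Large vs small training sets

The two bounds match in their exponent.

**Proposition 3.** *For each $\pi\in(0,1)$ there is a constant $K$ such that, for all $B\ge1$,*
$$
\frac{B^{-\kappa(\pi)}}{K\sqrt{\log 3B}}\le\liminf_{n\to\infty}R_n(B,\pi)\le\limsup_{n\to\infty}R_n(B,\pi)\le K(\log 3B)^K B^{-\kappa(\pi)} .
$$
*Hence the smallest $B$ with $\limsup_nR_n(B,\pi)\le\alpha$ is $\alpha^{-1/\kappa(\pi)+o(1)}$ as $\alpha\to0$.*

| Training fraction $\pi$ | 1/4 | 1/2 | 2/3 | 4/5 | 9/10 |
|---|---|---|---|---|---|
| Fits needed, up to logarithms | $\alpha^{-\log_2(4/3)}$ | $\alpha^{-1}$ | $\alpha^{-2}$ | $\alpha^{-4}$ | $\alpha^{-9}$ |

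Under the IID assumption, by contrast, one fit suffices at every level once $n$ is large.

The two branches of $\kappa$ come from different failures. Above one half, the worst case is a slight imbalance spread over all the errors, which every training set inherits. The number $\gamma$ is the familiar variance ratio of the delete-$d$ jackknife (Wu, 1990). Below one half, the worst case is a group of order $\log B$ decisive observations that meets every training set and has errors of one sign. A normal approximation misses this case. At $\pi=1/4$ it suggests the exponent $3$, whereas the true exponent is about $2.41$.

Symmetry cannot be weakened to a zero mean, for the reason given by Bahadur and Savage (1956). Take $\beta=1$, and a scalar feature equal to $1$ at the training points and $M$ at the target. Let each error be $-1$ with probability $1-\delta$ and $(1-\delta)/\delta$ otherwise. With probability $(1-\delta)^n$, all responses and all fits are zero, whatever $M$ is. Letting $M\to\infty$ and then $\delta\to0$ drives the coverage of any procedure to zero.

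## 3 Case studies: targeted prediction under specific models

### 3.1 Least squares in a normal linear model

The learner behind Proposition 1 is artificial, since it must defeat every procedure. Against the usual conformal procedures, least squares is enough.

Call a procedure **anchored** if its training sets are chosen without looking at the data or the target, and
$$
C\subseteq\Big[\min_b\hat\mu_{S_b}(\mathbf x_{new})-D,\ \max_b\hat\mu_{S_b}(\mathbf x_{new})+D\Big],\qquad D=\max_{b,i}|y_i-\hat\mu_{S_b}(\mathbf x_i)|.
$$
The interval of Xie and Zheng and the interval (1) are anchored. So are the Jackknife-plus, CV+ and jackknife-minmax of Barber et al. (2021a), when finite.

**Proposition 4.** *Let $y_i=\beta x_i+\epsilon_i$ with fixed scalars $x_i>0$ and IID $N(0,1)$ errors, and fit this model by least squares. For every anchored $(B,\pi)$-procedure,*
$$
\sup_{x_1,\dots,x_n,\,x_{new}}\mathbb P(y_{new}\notin C)\ge2\max\{\ell_1,\ell_2\}.
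$$
*For the Jackknife-plus with $x_1=\dots=x_n=1$, at any nominal level giving a finite interval,*
$$
\limsup_{x_{new}\to\infty}\mathbb P(y_{new}\in C)\le2\sqrt{\frac{\log n}{n-1}}+\frac1{2n}.
$$

Thus $\kappa(\pi)$ is also the exact exponent for anchored procedures in this textbook model. The failure occurs when estimation error at the target dominates the noise. In Example 2 of Xie and Zheng, the mean of the shifted population has leverage of only about $0.04$, so their simulation is far from this regime.

### 3.2 A neural network model

Correctness of the model does not suffice outside Condition C. Example 3 of Xie and Zheng uses the network $\mu(\mathbf x)=f(A_2f(A_1\mathbf x))$, with $\mathbf x\in\mathbb R^3$, two hidden units and $f(u)=\max(u,0)$. It can hide a spike between the observations, a device also used by Berner et al. (2023).

Suppose that $\mathbf x_{new}\ne0$ and that no $\mathbf x_i$ is a multiple of it. Choose $v\perp\mathbf x_{new}$ with $v^T\mathbf x_i\neq0$ for all $i$. Let $A_1$ have rows $(\delta\mathbf x_{new}+v)^T$ and $2v^T$, and let $A_2=(M,-M)$ with $M>0$. Then
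$$
\mu(\mathbf x)=M\max\big\{\delta\,\mathbf x_{new}^T\mathbf x-|v^T\mathbf x|,\,0\big\}.
$$
For small $\delta>0$ this vanishes at every training point, while $\mu(\mathbf x_{new})=M\delta\|\mathbf x_{new}\|^2$. The law of the training data does not depend on $M$. So if the weights are unrestricted, every bounded interval has worst-case coverage zero, even when the architecture and error law are known.

## 4 Conclusion

Under a correct linear model with symmetric errors and an equivariant estimator, black-box prediction at an arbitrary individual can be guaranteed. The leave-one-out fits cannot deliver this at the usual levels. Repeated random splits can, and in large samples they need the fewest possible fits up to logarithmic factors.

We have not determined those logarithmic factors, and we make no claim that the interval (1) has optimal length. Our lower bound also leaves open what can be gained by refitting on artificial responses.

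## References

Ahlswede, R. and Gács, P. (1976), "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Annals of Probability*, 4, 925–939.

Bahadur, R. R. and Savage, L. J. (1956), "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, 27, 1115–1122.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021a), "Predictive inference with the jackknife+," *Annals of Statistics*, 49, 486–507.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021b), "The limits of distribution-free conditional predictive inference," *Information and Inference*, 10, 455–482.

Berner, J., Grohs, P. and Voigtlaender, F. (2023), "Learning ReLU networks to high uniform accuracy is intractable," *International Conference on Learning Representations*.

Borell, C. (1982), "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift*, 180, 225–234.

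Csáji, B. C., Campi, M. C. and Weyer, E. (2015), "Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models," *IEEE Transactions on Signal Processing*, 63, 169–181.

Gasparin, M. (2026), "Jackknife+: new insights, extensions and merging," arXiv:2612.13491.

Guan, L. (2023), "A conformal test of linear models via permutation-augmented regressions," arXiv:2309.05482.

Hartigan, J. A. (1969), "Using subsample values as typical values," *Journal of the American Statistical Association*, 64, 1303–1317.

Kim, B. and Barber, R. F. (2023), "Black-box tests for algorithmic stability," *Information and Inference*, 12, 2690–2719.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024), "The HulC: confidence regions from convex hulls," *Journal of the Royal Statistical Society B*, 86, 586–622.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006), "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel Journal of Mathematics*, 154, 299–336.

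Prinster, D., Liu, A. and Saria, S. (2022), "JAWS: auditing predictive uncertainty under covariate shift," arXiv:2207.10716.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019), "Conformal prediction under covariate shift," arXiv:1904.06019.

Vovk, V. (2012), "Conditional validity of inductive conformal predictors," *Asian Conference on Machine Learning*, 475–490.

Wu, C. F. J. (1990), "On the asymptotic properties of the jackknife histogram," *Annals of Statistics*, 18, 1438–1452.

Xie, M. and Zheng, Z. (2020), "Homeostasis phenomenon in predictive inference when using a wrong learning model: a tale of random split of data into training and test sets," arXiv:2003.08989.

## Supplementary: Proofs of Propositions 1–4

### S.1 Proof of Proposition 1

**Lemma A1.** Let $S_1,\dots,S_B$ be fixed sets of size at least $\pi n$. Let $G$ be the event that $\sum_{j\in S_b}w_j<0$ for every $b$.

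(a) If the $w_j$ are IID $N(0,1)$, then $\mathbb P(G)\ge\ell_1$.

(b) If $w_j=\pm2^{-\sigma(j)}$, with independent fair signs and an independent uniform permutation $\sigma$, then $\mathbb P(G)\ge\ell_2$.

**Proof of Lemma A1.** (a) Let $\bar w$ be the mean of all the $w_j$, and let $\bar w_b$ be their mean over $S_b$. Put $Z=\sqrt n\,\bar w$ and $D_b=\sqrt n(\bar w_b-\bar w)$. These are jointly normal and centered, with
$$
{\rm var}(Z)=1,\qquad{\rm cov}(Z,D_b)=0,\qquad{\rm var}(D_b)=n/|S_b|-1\le\gamma .
$$
The event $G$ occurs if $Z<-t$ and $D_b\le t$ for all $b$. Independence and a union bound give the claim.

(b) The sign of $\sum_{j\in S}w_j$ is the sign of the term with the smallest $\sigma(j)$. Let $h=\lceil c^{-1}\log_2(2B)\rceil$, so that $2^{-h-1}\ge\ell_2$. If $h>n$, all signs are negative with probability $2^{-n}\ge\ell_2$.

Otherwise, let $J=\{j:\sigma(j)\le h\}$. This set misses a given $S_b$ with probability at most $(1-\pi)^h\le1/(2B)$. It therefore meets every $S_b$ with probability at least $1/2$. Independently, all its signs are negative with probability $2^{-h}$. Together these two events imply $G$. ∎

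**Proof of Proposition 1.** Take $\mathbf x_j=j$ and $\mathbf x_{new}=n+1$. Use the scalar feature $z(j)=j$ for $j\le n$ and $z(n+1)=M$. Let $\beta=1$, and let the errors be fair signs.

For $w\in\mathbb R^n$, define a learner as follows. If some $b$ satisfies $|y_j-bj|=1$ for all $j\in S$, set
$$
\hat\beta_S=b+{\rm sign}\Big\{\sum_{j\in S}w_j(y_j-bj)\Big\}.
$$
Otherwise use least squares. Such a $b$ is unique. Indeed, a second solution $b'$ would give $|b-b'|j=2$ for all $j\in S$, which is impossible since $|S|\ge\pi n>1$. The rule is equivariant, so Condition C holds. On the observed data,
$$
\hat\beta_S=1+{\rm sign}\Big(\sum_{j\in S}w_j\epsilon_j\Big).
$$

Fix a procedure, and let $\omega$ be its random seed. Run it on the observed data, but answer every request with the zero function. This produces sets $S_1,\dots,S_B$ and a bounded interval $C_0$. They depend on the training errors $\epsilon$ and on $\omega$, but not on $w$ or $M$. If $\sum_{j\in S_b}w_j\epsilon_j<0$ for all $b$, then by induction on $b$ the real run agrees with this one, and $C=C_0$.

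Draw $w$ independently from either law in Lemma A1. Given $(\epsilon,\omega)$, the vector $(w_j\epsilon_j)_j$ has the same law as $w$. Averaging over $w$, we obtain for $i=1$ and $i=2$ respectively
$$
\mathbb P(y_{new}\notin C)\ge\ell_i-\mathbb P(M+\epsilon_{new}\in C_0).
$$
For each $M$, some fixed $w$ has error probability at least this average. The last term tends to zero as $M\to\infty$. ∎

### S.2 Proof of Proposition 2

Write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. We use one published result, the reverse hypercontractive inequality (Borell, 1982; Mossel et al., 2006). Let $(X_j,X'_j)$, $j\le n$, be independent pairs of fair signs with correlation $\rho\in[0,1)$. Then for nonnegative functions $g$ and $h$,
$$
\mathbb E\{g(X)h(X')\}\ge\|g(X)\|_{1-\rho}\,\|h(X')\|_{1-\rho}. \tag{3}
$$

For $\pi<1/2$ we need a different inequality. In that range,
$$
\frac{\pi}{1-\pi}<c<2\pi. \tag{4}
$$
The first inequality follows from the concavity noted in Section 2. The second holds because $c$ is strictly convex in $\pi$ and equals $2\pi$ at $0$ and $1/2$. Call $(\theta,q)$ **admissible** if $q>1$ and
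$$
c<\theta<2\pi,\qquad\frac{\theta q-1}{q-1}\ge\frac{\pi}{1-\pi},\qquad\Big(\frac{1-2\pi}{1-\theta}\Big)^q\le\Big(1-\frac c\theta\Big)\log2 . \tag{5}
$$

**Lemma A2.** Let $\pi<1/2$, let $(\theta,q)$ be admissible, and put $p=\theta q$. Let $T$ be a uniformly random subset of $\{1,\dots,n\}$. Form $S$ by keeping each element of $T$ independently with probability $2\pi$. Then for nonnegative functions $g$ and $F$,
$$
\mathbb E\{g(T)F(S)\}\le\|g(T)\|_{q/(q-1)}\,\|F(S)\|_p .
$$

**Proof of Lemma A2.** It suffices to treat $n=1$. For larger $n$, condition on the last coordinate of $(T,S)$, apply the induction hypothesis, and then apply the case $n=1$ to the two resulting norms.

For $n=1$, Hölder's inequality reduces the claim to $\|\mathbb E\{F(S)\mid T\}\|_q\le\|F(S)\|_p$. By scaling and continuity, take $F(\emptyset)=1$ and $F(\{1\})=v>0$. Put $u=1-2\pi+2\pi v$. We must show that
$$
\Lambda(v)=\frac1\theta\log(1-\pi+\pi v^p)-\log\frac{1+u^q}{2}\ \ge0 .
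$$
Note that $\Lambda(1)=0$, and that $p>1$ by (5). Define
$$
v_*=\frac{\theta(1-2\pi)}{2\pi(1-\theta)}<1 .
$$

*The range $v\le v_*$.* Here $u\le(1-2\pi)/(1-\theta)$. Since $\log(1-\pi)=-c\log2$, the last condition in (5) gives
$$
\Lambda(v)\ge\Big(1-\frac c\theta\Big)\log2-u^q\ge0 .
$$

*The range $v\ge v_*$.* Differentiation gives
$$
\Lambda'(v)=q\pi\Big\{\frac{v^{p-1}}{1-\pi+\pi v^p}-\frac{2u^{q-1}}{1+u^q}\Big\}.
$$
Clear the denominators and divide by $v^{p-1}u^{q-1}$. This shows that $\Lambda'$ has the sign of
$$
H(v)=u^{1-q}+(1-2\pi)-2(1-\pi)v^{1-p},\qquad\text{where } H(1)=0 .
$$
In turn, $H'$ has the sign of
$$
u^qv^{-p}-\frac{\pi(q-1)}{(1-\pi)(p-1)} .
$$
This expression increases on $[v_*,\infty)$, because $2\pi v\ge\theta u$ there. By (5), it is nonnegative at $v=1$. So on $[v_*,\infty)$ the function $H$ decreases up to some point of $[v_*,1]$ and increases afterwards.

It follows that $H\ge0$ on $[1,\infty)$, and hence $\Lambda\ge0$ there. On $[v_*,1]$, the function $H$ changes sign at most once, from positive to negative. The minimum of $\Lambda$ on that interval is therefore at an endpoint, and both endpoint values are nonnegative. ∎

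**Lemma A3.** For each $S\subseteq\{1,\dots,n\}$, let $f_S:\{\pm1\}^S\to[0,1]$ satisfy $f_S(e)+f_S(-e)\ge1$. Let $\xi$ be uniform on $\{\pm1\}^n$. Independently, let $S$ contain each index independently with probability $\pi$. Put $Q=\mathbb E\{f_S(\xi_S)\mid\xi\}$. Then for all $a\ge0$:

(a) if $\pi\ge1/2$, then $\mathbb P(Q\le a)\le(2a)^\gamma$;

(b) if $\pi<1/2$ and $(\theta,q)$ is admissible, then $\mathbb P(Q\le a)\le2^qa^{1/\theta}$.

Consequently $\mathbb E(1-Q)^B\le r(B,\pi)$, with $r$ as in Proposition 2.

**Proof of Lemma A3.** Let $A=\{\xi:Q\le a\}$ and $\nu=\mathbb P(\xi\in A)$. We may assume $\nu>0$.

(a) Obtain $\xi'$ from $\xi$ by reversing the signs in $S$. Exchanging $\xi$ and $\xi'$ preserves the law of $(\xi,\xi',S)$, and $\xi'_S=-\xi_S$. Hence
$$
\mathbb P(\xi\in A,\ \xi'\in A)\le2\,\mathbb E\{\mathbf 1_A(\xi)\mathbf 1_A(\xi')f_S(\xi_S)\}. \tag{6}
$$
The right side is at most $2a\nu$. The vectors $\xi$ and $-\xi'$ have coordinatewise correlation $\rho=2\pi-1$. Applying (3) to the indicators of $A$ and $-A$ shows that the left side is at least $\nu^{1/(1-\pi)}$. Thus $\nu^{\pi/(1-\pi)}\le2a$.

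(b) Now let $\xi'$ be an independent copy of $\xi$, and let $T=\{j:\xi_j\ne\xi_j'\}$. Form $S$ from $T$ as in Lemma A2. The pair $(T,S)$ is independent of $\xi$, and $S$ has the required law. Again $\xi'_S=-\xi_S$ and the two vectors can be exchanged. So (6) holds, and its left side is now $\nu^2$.

Fix $\xi\in A$. Apply Lemma A2 with $g(T)=\mathbf 1_A(\xi')$ and $F(S)=f_S(\xi_S)$. We have $\mathbb Eg=\nu$ and $\mathbb EF^p\le\mathbb EF\le a$. Averaging over $\xi$ gives
$$
\nu^2\le2\nu\cdot\nu^{1-1/q}a^{1/p},
$$
which rearranges to $\nu\le2^qa^{1/\theta}$.

For the last assertion, observe that a bound $\mathbb P(Q\le a)\le K_0a^\lambda$ for all $a$ yields
$$
\mathbb E(1-Q)^B\le\mathbb Ee^{-BQ}=\int_0^\infty Be^{-Ba}\,\mathbb P(Q\le a)\,da\le K_0\Gamma(1+\lambda)B^{-\lambda}.
$$
In case (a), $\gamma\le1$ gives $\Gamma(1+\gamma)\le1$, so the bound is at most $(2/B)^\gamma$.

In case (b), choose $\theta$ by $1-c/\theta=1/\log B$, and put $q=K_1\log\log B$. As $B\to\infty$, we have $\theta\downarrow c$. By (4), the first two conditions in (5) then hold for large $B$, and $(1-2\pi)/(1-\theta)$ stays below a constant less than one. The third condition therefore holds for large $B$ if $K_1$ is large enough. The resulting bound is
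$$
(\log B)^{K_1\log2}\,\Gamma(1+1/\theta)\,e^{1/c}B^{-1/c}.
$$
Enlarging $K$ covers the remaining bounded range of $B$. All these choices are uniform over $\pi$ in a compact subset of $(0,1/2)$. ∎

**Proof of Proposition 2.** (a) The interval contains $[L_1,U_1]$. Given $S_1$ and its observations, the new residual and the $m$ held-out residuals are exchangeable. Each endpoint is therefore crossed with probability at most $k/(m+1)$.

(b) Put $\mu_{new}=\mathbf z(\mathbf x_{new})^T\beta$. Equivariance gives
$$
Y_{b,i}=\mu_{new}+\epsilon_i+W_{S_b,i},\qquad W_{S,i}=\{\mathbf z(\mathbf x_{new})-\mathbf z(\mathbf x_i)\}^T\hat\beta_S(\epsilon_S).
$$
The term $W_{S,i}$ is the random counterpart of the "bias plus shift" of Xie and Zheng. It is an odd function of $\epsilon_S$. Reversing all errors exchanges the two tails, so it suffices to bound $\mathbb P(y_{new}>\max_bU_b)$ by half of the right side of (2).

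Call a set $S$ of size $s$ *good* if $W_{S,i}\ge0$ for at least $m/2$ indices $i\notin S$. Every such set is good for at least one of $\epsilon_S$ and $-\epsilon_S$. Choose $\tau$ with
$$
\mathbb P(\epsilon_1>\tau)\le4k/m\le\mathbb P(\epsilon_1\ge\tau).
$$
If $y_{new}>\max_bU_b$, then at least one of the following events occurs:

1. $\epsilon_{new}>\tau$.
2. Some good $S_b$ has fewer than $k$ indices $i\notin S_b$ with $W_{S_b,i}\ge0$ and $\epsilon_i\ge\tau$.
3. No $S_b$ is good.

Indeed, if none occurs, then some $b$ has $U_b\ge\mu_{new}+\tau\ge y_{new}$.

The first event has probability at most $4k/m$. For the second, condition on $S_b$ and $\epsilon_{S_b}$. If $S_b$ is good, the count in question is binomial with mean at least $2k$. By Chernoff's bound, it is below $k$ with probability at most $e^{-k/4}$. The second event thus has probability at most $Be^{-k/4}$.

The third event has probability $\mathbb E(1-Q_0)^B$, where $Q_0$ is the proportion of sets of size $s$ that are good. By symmetry, we may write $\epsilon_j=|\epsilon_j|\xi_j$ with independent fair signs $\xi_j$, and condition on the magnitudes. For $|S|\ge s$, let $f_S$ be the proportion of good sets among the $s$-subsets of $S$. For $|S|<s$, let $f_S=1/2$. These functions satisfy the hypothesis of Lemma A3, which we apply with $\pi'$ in place of $\pi$.

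Given its size, the random set in that lemma is uniform. Hence $Q\le Q_0+\eta$, where Hoeffding's inequality gives
$$
\eta=\mathbb P\{{\rm Bin}(n,\pi')<s\}\le e^{-2n(\pi'-\pi)^2}.
$$
The map $x\mapsto(1-x)^B$ is decreasing and $B$-Lipschitz on $[0,1]$. Therefore
$$
\mathbb E(1-Q_0)^B\le\mathbb E(1-Q)^B+B\eta\le r(B,\pi')+B\eta .
$$
Adding the three bounds and doubling proves (2). ∎

### S.3 Proof of Proposition 3

For $t\ge0$ we use the standard bounds
$$
\frac{e^{-t^2/2}}{3(1+t)}\le\Phi(-t)\le\frac12e^{-t^2/2}.
$$
If $\pi\le1/2$, the lower bound follows from $\ell_2$ in Proposition 1. If $\pi\ge1/2$, take $t=\sqrt{2\gamma\log B}$ in $\ell_1$. Since $\gamma\le1$,
$$
\ell_1\ge\frac12\Phi\big(-\sqrt{2\gamma\log B}\big)\ge\frac{B^{-\gamma}}{6(1+\sqrt{2\log B})}.
$$
For the upper bound, take $k=\lceil\sqrt n\rceil$ in (2). Let $n\to\infty$, and then let $\pi'\downarrow\pi$. The function $\kappa$ is continuous and the constants stay bounded, which gives the claim. ∎

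### S.4 Proof of Proposition 4

The least squares error $\hat\beta_S-\beta$ has the sign of $\sum_{j\in S}x_j\epsilon_j$. Also,
$$
\hat\mu_{S_b}(x_{new})-y_{new}=x_{new}(\hat\beta_{S_b}-\beta)-\epsilon_{new},
$$
and $D$ does not depend on $x_{new}$. Let $E$ be the event that all $B$ estimation errors have the same strict sign. On $E$, an anchored interval misses $y_{new}$ for all large $x_{new}$. By Fatou's lemma,
$$
\liminf_{x_{new}\to\infty}\mathbb P(y_{new}\notin C)\ge\mathbb P(E).
$$

Take $x_j=1$ and condition on the training sets. Lemma A1(a) and symmetry give $\mathbb P(E)\ge2\ell_1$.

Next take $x_j=\delta^{\sigma(j)}$, with $\sigma$ a uniform random permutation. Almost surely, for all small $\delta>0$, each sum $\sum_{j\in S}x_j\epsilon_j$ has the sign of its term with the smallest $\sigma(j)$. Lemma A1(b) and symmetry give $\liminf_{\delta\to0}\mathbb P(E)\ge2\ell_2$ on average over $\sigma$. The supremum over fixed designs is at least this average.

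For the Jackknife-plus, use $B=n$, $\gamma=1/(n-1)$ and $t=2\sqrt{\gamma\log n}$. Then $n\Phi(-t/\sqrt\gamma)\le1/(2n)$ and $2\Phi(-t)\ge1-t$. Hence $1-2\ell_1\le t+1/(2n)$, as claimed. ∎
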